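# When Undecidedness Cannot Be Blocked: The Obstructions to Weakly Complete Semantics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *weakly complete* semantics of Dondio and Longo may accept an argument whose attackers are undecided. It is the most permissive semantics satisfying conflict-freeness and reinstatement, and yet it accepts nothing on an odd cycle. In this paper we characterize the finite argumentation frameworks on which it accepts nothing. The cause is always a *roundabout*: a circulant subframework in which each argument attacks exactly the attackers of the next one. As a consequence, deciding whether a non-empty weakly complete extension exists is complete for logarithmic space. We list the minimal obstructions among planar frameworks and among frameworks with at most two attackers per argument. Without such restrictions, we prove that there are $2^{\Theta(n)}$ minimal obstructions with $n$ arguments, up to isomorphism. In the last part we show that the corresponding number is $2^{\Theta(n^2)}$ both for Dung's admissibility and for the weak admissibility of Baumann, Brewka and Ulbricht.

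## 1. Introduction

In abstract argumentation [1] a debate is a directed graph of arguments and attacks, and a semantics labels each argument `in`, `out` or `undec` [2]. Under Dung's *complete* semantics, an argument with an undecided attacker is never accepted. Dondio and Longo [3] removed this restriction. Their *weakly complete* semantics can *block* undecidedness at an argument, by accepting that argument and propagating the consequences.

An attempt to block undecidedness may end in a contradiction. On the cycle of three arguments, one of the examples in [3], every attempt does. We call a framework *unblockable* if its only weakly complete labelling leaves every argument undecided, and we ask:

*Which frameworks are unblockable? Are odd cycles the only cause?*

*Motivation 1: The limits of weakening admissibility*

The weakly complete extensions are exactly the conflict-free sets that contain every argument they defend. On an unblockable framework, therefore, *no* semantics satisfying conflict-freeness and reinstatement can accept anything, however it weakens admissibility.

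*Motivation 2: Explaining an empty outcome*

The same question has been posed for Dung's semantics [4]. There, deciding whether anything can be accepted is NP-complete [5], and the minimal obstructions are the critical kernel-imperfect digraphs, for which no general description is known [6, 7]. For weakly complete semantics, the algorithm of [3] recognizes unblockable frameworks in polynomial time, but it says nothing about their shape.

We show that unblockability forces a cyclic symmetry. A *roundabout* is a framework on $\mathbb Z_n$ in which $x$ attacks $y$ iff $y-x\in S$, where $S$ is non-empty and $S=1-S$. All frameworks in our results are finite, and all subframeworks are induced.

1. A framework without self-attacks is unblockable iff each argument can be assigned an argument that it defends on its own, in such a way that all cycles of the assignment are roundabouts. Theorem 3.1 also covers self-attacks. In particular, every minimal unblockable framework is a roundabout.
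2. The existence of a non-empty weakly complete extension is L-complete (Theorem 4.1).
3. With at most two attackers per argument, the minimal unblockable frameworks are the odd cycles, one family of Möbius ladders and one framework with seven arguments (Theorem 5.1). Among all planar frameworks, they are the odd cycles and one framework with four arguments (Corollary 5.1).
4. Up to isomorphism, the number of minimal unblockable frameworks with $n$ arguments lies between $2^{(1/40-o(1))n}$ and $2^{\lceil n/2\rceil}$ (Theorem 5.3). For admissibility and for weak admissibility [8], the corresponding number is $2^{\Theta(n^2)}$ (Theorem 6.1).

Section 2 recalls the background. Section 3 proves the characterization, and Section 4 derives its computational consequences. Section 5 studies the minimal obstructions, and Section 6 compares them with those of other semantics. Related works and conclusions follow in Sections 7 and 8.

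## 2. Abstract argumentation semantics

**Definition 2.1** *An argumentation framework $AF=\langle Ar,\mathcal R\rangle$ consists of a finite non-empty set $Ar$ and an attack relation $\mathcal R\subseteq Ar\times Ar$. We write $a\to b$ for $(a,b)\in\mathcal R$. This attack is one-way if $b\not\to a$, and mutual otherwise. For $E\subseteq Ar$, $E^+$ is the set of arguments attacked by a member of $E$, and $E^-$ is the set of arguments attacking a member of $E$.*

A *subframework* is the restriction $AF_{\downarrow U}$ of $AF$ to a non-empty set $U\subseteq Ar$. We say that $U$ *induces* it and that $AF$ *contains* it. A framework is *minimal* with a property if it has the property and none of its proper subframeworks does. Cycles are directed, and a single self-attacking argument counts as an odd cycle.

**Definition 2.2** (from [1]). *A set $E$ is conflict-free if $E\cap E^+=\emptyset$. It defends $a$ if $\{a\}^-\subseteq E^+$, and $\mathcal F(E)$ denotes the set of arguments it defends. A conflict-free set $E$ is admissible if $E\subseteq\mathcal F(E)$, complete if $E=\mathcal F(E)$, and stable if $E\cup E^+=Ar$. The grounded extension is the least complete set.*

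Every admissible set is contained in a complete one [1].

**Definition 2.3** (from [3]). *A labelling of $Ar$ with* `in`, `out` *and* `undec` *is weakly complete if:*

1. *no* `in` *argument has an* `in` *attacker;*
2. *every* `out` *argument has an* `in` *attacker;*
3. *every* `undec` *argument has an* `undec` *attacker and no* `in` *attacker.*

*Its set of* `in` *arguments is a weakly complete extension. The maximal such sets are called weakly preferred.*

The following reformulation is implicit in Section 4 of [3].

**Proposition 2.1** *A set $E$ is a weakly complete extension iff it is conflict-free and $\mathcal F(E)\subseteq E$. The labelling is determined by $E$.*

*Proof.* Let $E$ be the `in` set of a weakly complete labelling. By conditions 1–3, $E$ is conflict-free and the `out` set is $E^+$. An argument of $\mathcal F(E)$ has only `out` attackers, so it is neither `out` nor `undec`.

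Conversely, label $E$ `in`, $E^+$ `out` and the rest `undec`. Conditions 1 and 2 hold. An `undec` argument has no attacker in $E$. It is not in $\mathcal F(E)$, so it has an attacker outside $E^+$, and this attacker is `undec`. $\square$

Thus every complete extension is weakly complete. Moreover, every weakly complete extension contains the grounded extension [3, Theorem 4.1].

## 3. Unblockable frameworks

**Definition 3.1** *A framework is unblockable if it has no non-empty weakly complete extension.*

**Definition 3.2** *Let $n\ge1$, and let $S\subseteq\mathbb Z_n$ be non-empty with $S=\{1-s \mid s\in S\}$. The framework $C(n,S)$ has arguments $\mathbb Z_n$, with $x\to y$ iff $y-x\in S$. A roundabout is a framework isomorphic to some $C(n,S)$.*

**Proposition 3.1**

1. *A framework is a roundabout iff it has an attack and its arguments can be listed as $u_i$, $i\in\mathbb Z_m$, so that*
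$$u_i\to x\iff x\to u_{i+1}\qquad\text{for all } i \text{ and all arguments } x. \tag{1}$$
*In that case $i\mapsto u_i$ is an isomorphism from some $C(m,S)$.*
2. *Every roundabout is unblockable and strongly connected.*
3. *In $C(n,S)$, the one-way attackers of $x$ are the arguments $x+d$ with $d\notin S$ and $d+1\in S$. If $0\notin S$, there is at least one.*

*Proof.* (1) In $C(n,S)$ with $u_i=i$, condition (1) says that $x-i\in S$ iff $1-(x-i)\in S$. Conversely, two applications of (1) give
$$u_i\to u_j\iff u_j\to u_{i+1}\iff u_{i+1}\to u_{j+1}.$$
So attacks depend only on $j-i$. By the first equivalence, the set of attacking differences is invariant under $s\mapsto 1-s$.

(2) By (1), $\{u_i\}$ defends $u_{i+1}$. A non-empty weakly complete extension would thus contain all the arguments, which are not conflict-free. For $s\in S$, the steps $s$ and $1-s$ lead from $x$ to $x+1$, which gives strong connectivity.

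(3) We have $x+d\to x$ iff $-d\in S$ iff $d+1\in S$. Such a $d\notin S$ exists whenever $S$ is neither empty nor all of $\mathbb Z_n$. $\square$

### 3.1 Examples of roundabouts

The framework $C(1,\{0\})$ is a self-attacking argument. If $S=\{s\}$ then $2s=1$, so $n$ is odd and $s$ generates $\mathbb Z_n$. Hence *the roundabouts with one attacker per argument are exactly the odd cycles.*

For $1\le k<n/2$ let
$$K(n,k)=C(n,\{k+1,\dots,n-k\}).$$
Its one-way attacks are $x+k\to x$. Arguments at circular distance greater than $k$ attack each other, and arguments at distance less than $k$ are not in conflict. The framework $K(2k+1,k)$ is an odd cycle. The framework $K(4,1)$ is a cycle of four arguments whose diagonals are mutual attacks. It is unblockable, although none of its subframeworks is an odd cycle.

### 3.2 The characterization

Accepting an argument may trigger a long propagation, in which several accepted arguments jointly defend a new one. It turns out that joint defence can be ignored when we only ask whether *some* argument is acceptable.

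**Definition 3.3** *An argument $a$ forces $b$, written $a\Rightarrow b$, if either $a\not\to a$ and $\{b\}^-\subseteq\{a\}^+$, or $a\to a$ and $b=a$. A forcing cycle is a sequence of $m\geq1$ distinct arguments with $u_0\Rightarrow u_1\Rightarrow\dots\Rightarrow u_{m-1}\Rightarrow u_0$.*

By Proposition 2.1, a weakly complete extension containing $a$ contains every argument forced by $a$. Forcing is defined by an inclusion. The key observation is that, inside a forcing cycle, these inclusions become equalities.

**Proposition 3.2** *The set $U$ of arguments of a forcing cycle is admissible if it is conflict-free, and it induces a roundabout otherwise.*

*Proof.* A self-attacking argument forces only itself. If $U$ contains one, then $U$ induces $C(1,\{0\})$. Otherwise each $u_j$ is defended by $\{u_{j-1}\}$, which proves the first claim. It also shows that
$$u_i\to u_j\quad\text{implies}\quad u_{j-1}\to u_i .$$
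So the bijection $(u_i,u_j)\mapsto(u_{j-1},u_i)$ of $U\times U$ maps the set of attacks into itself. That set is finite, so it is mapped onto itself, and the implication is an equivalence. This is condition (1) for $AF_{\downarrow U}$. $\square$

**Theorem 3.1** *For a finite framework $AF=\langle Ar,\mathcal R\rangle$ the following are equivalent:*

1. *$AF$ is unblockable;*
2. *every argument forces some argument, and every forcing cycle induces a roundabout;*
3. *there is a map $f:Ar\to Ar$ such that $a\Rightarrow f(a)$ for all $a$, and every cycle of $f$ induces a roundabout.*

*Proof.* Assume 1. If $a$ forces nothing, then $a\not\to a$ and $\mathcal F(\{a\})=\emptyset$, so $\{a\}$ is weakly complete. If a forcing cycle does not induce a roundabout, it is admissible by Proposition 3.2, so it lies in a non-empty complete extension. Both cases are impossible, and 2 follows.

Statement 2 implies 3 by any choice of $f$.

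Assume 3. A weakly complete extension containing $a$ would contain $f(a),f^2(a),\dots$, and hence a cycle of $f$. That cycle is not conflict-free, so 1 holds. $\square$

**Corollary 3.1** *The minimal unblockable frameworks are exactly the roundabouts that contain no smaller roundabout. Every subframework of $AF$ has a non-empty weakly complete extension iff $AF$ contains no roundabout.*

*Proof.* Roundabouts are unblockable, and by Theorem 3.1 every unblockable framework contains one. $\square$

Finiteness is needed. On $\mathbb Z$, let $x\to y$ iff $y-x\notin\{0,1\}$. Each $\{x\}$ defends $x+1$, which attacks $x$, so nothing can be accepted. However, the largest argument of any finite subframework forms an admissible set there.

The theorem also determines when undecidedness blocking can enlarge one of Dung's extensions.

**Corollary 3.2** *Let $E$ be a complete extension and $U=Ar\setminus(E\cup E^+)$. Then $E$ is weakly preferred iff $U$ is empty or $AF_{\downarrow U}$ satisfies the conditions of Theorem 3.1. If $E$ is the grounded extension, this holds iff $AF$ has exactly one weakly complete labelling.*

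*Proof.* Since $E^-\subseteq E^+$, there is no attack between $E$ and $U$. The conflict-free supersets of $E$ are therefore the sets $E\cup X$ with $X\subseteq U$ conflict-free. Such a set defends no argument of $E^+$. An argument of $U$ has all its attackers in $E^+\cup U$, so $E\cup X$ defends it iff $X$ defends it in $AF_{\downarrow U}$. Hence $E\cup X$ is weakly complete iff $X$ is weakly complete in $AF_{\downarrow U}$. The last claim follows because every weakly complete extension contains the grounded one. $\square$

## 4. Computing a non-empty extension

The algorithm of [3] tests an argument by running the full propagation from it. Theorem 3.1 replaces this with a few pointers.

**Theorem 4.1** *Deciding whether a framework has a non-empty weakly complete extension is L-complete under first-order reductions. If there is such an extension, an argument belonging to one can be found in logarithmic space.*

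*Proof.* The relation $a\Rightarrow b$ can be tested in logarithmic space. If some $a$ forces nothing, output $a$, since $\{a\}$ is weakly complete. Otherwise let $f(a)$ be the first argument forced by $a$, and let $N=|Ar|$. For each $a$, compute $c=f^N(a)$, which lies on a cycle of $f$. Then test whether $f^i(c)\to f^j(c)$ for some $0\le i,j<N$.

If a test fails, that cycle is admissible by Proposition 3.2, and we output $c$. If all tests succeed, all cycles of $f$ induce roundabouts, and the framework is unblockable by Theorem 3.1.

For hardness we use the following L-complete problem [9]: given a directed path by its successor relation, and distinct vertices $s,t$, does $s$ precede $t$? Append a new last vertex $z$ and close the path into a cycle with successor map $\pi$. Let $\pi'$ agree with $\pi$, except that
$$\pi'(s)=\pi(t),\qquad \pi'(t)=\pi(z),\qquad \pi'(z)=\pi(s).$$
Then $\pi'$ has one cycle if $s$ precedes $t$, and three cycles otherwise. Replace each arc $(x,\pi'(x))$ by a path of two attacks, or of three attacks if $x=z$. If $s$ precedes $t$, the result is an odd cycle, which is unblockable. Otherwise one component is an even cycle, whose alternate arguments form an admissible set. The construction is first-order, and L is closed under complement. $\square$

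Looking for a roundabout anywhere inside a framework is much harder.

**Proposition 4.1** *Deciding whether a framework contains a roundabout is NP-complete.*

*Proof.* A listing satisfying (1) is a certificate. Given a CNF formula with clauses $C_1,\dots,C_m$, take arguments $h_0,\dots,h_m$ and one argument for each occurrence of a literal. Add $h_{i-1}\to\ell\to h_i$ for each occurrence $\ell$ in $C_i$, add $h_m\to h_0$, and let complementary occurrences attack each other.

Given a satisfying assignment, the $h_i$ together with one true occurrence per clause induce a cycle of length $2m+1$.

Conversely, suppose $U$ induces a roundabout. By Proposition 3.1(3), $U$ includes a cycle of one-way attacks. This cycle passes through $h_0$ and through an occurrence in every clause. Since $h_0$ is in no mutual attack, rotational symmetry shows that there is no mutual attack within $U$. The occurrences on the cycle are therefore consistent. $\square$

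## 5. Families of minimal unblockable frameworks

A roundabout may contain a smaller one, so it remains to see which roundabouts are needed. The first family is handled by a standard argument from kernel theory [6, 10].

**Proposition 5.1** *If $1\le k<n/2$ and $\gcd(n,k)=1$, then $K(n,k)$ is minimal unblockable.*

*Proof.* A non-empty proper subset $U$ of $\mathbb Z_n$ has an element $x$ with $x+k\notin U$. All attacks on $x$ from $U$ are mutual, so $\{x\}$ is admissible in the subframework induced by $U$. $\square$

### 5.1 Sparse and planar frameworks

**Theorem 5.1** *Up to isomorphism, the minimal unblockable frameworks with at most two attackers per argument are the odd cycles, the frameworks $K(4r,2r-1)$ for $r\ge1$, and $C(7,\{3,5\})$.*

*Proof.* Odd cycles are minimal, and so is $K(4r,2r-1)$ by Proposition 5.1. Multiplication by 3 turns $C(7,\{3,5\})$ into the framework on $\mathbb Z_7$ with steps 1 and 2. By strong connectivity, a smaller roundabout inside it would have one attacker per argument, so it would be a cycle of length 3 or 5. Three steps cannot sum to 7. Five steps summing to 7 include three unit steps. Two of these are consecutive on the cycle, so the cycle is not induced.

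Conversely, let $C(n,S)$ be minimal with $|S|\le2$, and assume it is not an odd cycle. Then it contains no odd cycle as a subframework. In particular $0\notin S$. The map $s\mapsto1-s$ has at most one fixed point, so $S=\{p,q\}$ with $p+q=1$.

If $2p=0$ or $2q=0$, then $S=\{n/2,n/2+1\}$ and the framework is $K(n,n/2-1)$. If $n/2$ were odd, the even residues would induce an odd cycle. So $4\mid n$, as required. From now on $2p\ne0$ and $2q\neq0$.

Call a pair $(i,j)$ of non-negative integers *closed* if $ip+jq=0$, and call $i+j$ its *length*. Viewing $p$ as a positive integer, $(p-1,p)$ is closed and has odd length. Fix a closed pair $(i,j)$ of least odd length $g$. Every arrangement of its steps is a cycle, since a repeated argument would split off a shorter odd closed walk. Thus $g\le n$. None of these cycles is induced, so each has a chord.

Consider a chord $x\to y$ and the segment of the cycle from $x$ to $y$, of length $\ell\ge2$. Replacing the segment by the chord gives a closed walk shorter than $g$, which must be even. So $\ell$ is even. The segment has no step equal to the chord, since its other $\ell-1$ steps would form a shorter odd closed pair. Hence a $q$-chord spans an even number of $p$-steps, and a $p$-chord spans an even number of $q$-steps.

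Exchanging $p$ and $q$ if needed, we obtain $q=ap$ with $a$ even, $2\le a\le i$ and $a<n$. Then $(a+1)p=1$. Dividing by $p$, we may take the two steps to be $1$ and $a$, where
$$\gcd(a+1,n)=1,\qquad n\ne2a .$$

No chord of step 1 can span $b$ steps of size $a$, because $(i-a+1,\,j-b+1)$ would then be a shorter odd closed pair. So every arrangement has $a$ cyclically consecutive unit steps. Spreading the unit steps evenly shows that $i>j(a-1)$. Also $i<2a$, since otherwise $(i-2a,\,j+2)$ is a shorter odd closed pair. It follows that $j\le2$.

*Case $j=0$.* Here $n=i=g$ is odd and $a<n<2a$. The number $c=n-a$ is odd and less than $n/2$. Also $c\neq1$, since $\gcd(a+1,n)=1$. With $r=\lceil n/c\rceil$, the pair $(cr-n,\,r)$ is closed. Its length is odd and at most $(n-3)/2+(n+2)/3<g$, a contradiction.

*Case $j=1$.* Here $i$ is even and $n=i+a$. Thus $n=2a+e$, where $e=i-a$ is even and at least 2. With $r=\lceil a/e\rceil\le a/2$, the pair $(re-a,\,2r+1)$ has sum $rn$, so it is closed. Its length is odd and at most $(e-2)+(a+1)<a+e+1=g$, a contradiction.

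*Case $j=2$.* Here $i=2a-1$. Since $n$ divides $4a-1$ and $n\ge g=2a+1$, we have $n=4a-1$. The pair $(a-2,\,7)$ is closed and has odd length $a+5$, so $a\le4$. The value $a=4$ violates $\gcd(a+1,n)=1$. Hence $a=2$ and $n=7$, which gives $S=\{3,5\}$. $\square$

**Corollary 5.1** *The minimal unblockable frameworks whose underlying undirected graph is planar are the odd cycles and $K(4,1)$.*

*Proof.* By Heuberger's classification [11], a connected planar circulant graph has degree at most 4, and degree at most 2 if its order is odd.

Let $C(n,S)$ be minimal and planar with $n>1$. By Proposition 3.1(3), its underlying graph has degree at least $|S|+1$, so $|S|\le3$. If $|S|=3$, then $s\mapsto1-s$ has a fixed point. Then $n$ is odd and the degree is at least 4, which is excluded. So Theorem 5.1 applies.

The framework $C(7,\{3,5\})$ has odd order and degree 4. The underlying graph of $K(4r,2r-1)$ is the Möbius ladder on $4r$ vertices, which is planar exactly when $r=1$. $\square$

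### 5.2 Exponentially many minimal roundabouts

These lists might suggest that only a few families exist in general. We now show that, for suitable $k$, the attacks between nearly antipodal arguments of $K(n,k)$ can be changed in any way allowed by Definition 3.2 without creating a smaller roundabout.

For $y\in\mathbb Z_n$, let $|y|$ be its distance from $n\mathbb Z$ and $\|y\|$ its distance from $\frac n2\mathbb Z$. Both satisfy the triangle inequality.

**Theorem 5.2** *Let $n,k$ be coprime positive integers and $\varepsilon\ge0$ a real number, with $5k>n$ and $4k+8\varepsilon<n$. Let $I=\{1-k,\dots,k\}\subseteq\mathbb Z_n$. Let $P\subseteq\mathbb Z_n$ satisfy $P=1-P$ and $|p|\ge n/2-\varepsilon$ for all $p\in P$. Then $C(n,\mathbb Z_n\setminus(I\cup P))$ is minimal unblockable.*

*Proof.* Put $T=I\cup P$, so that $x\not\to y$ iff $y-x\in T$. We have $T=1-T$ and $-k\notin T$, so the framework is a roundabout. The hypotheses give $8\varepsilon<n/5<k$ and $2k<n/2-\varepsilon$. We use three facts.

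* **(a)** If $p,p'\in P$ then $|p+p'|\le2\varepsilon<k$, so $p+p'\in I$.
* **(b)** If $\alpha$, $\beta$ and $\alpha+\beta$ lie in $T$, then none or exactly two of them lie in $P$. Three is excluded by (a). One is excluded because a sum or difference $y$ of two elements of $I$ has $|y|\le2k$.
* **(c)** If $y$ is a one-way attacker of $x$, then $y-x\in\{k\}\cup P$. This follows from Proposition 3.1(3).

Suppose that $U$ induces a roundabout, listed as $u_i$, $i\in\mathbb Z_m$. By Corollary 3.1 it suffices to show that $U=\mathbb Z_n$. Condition (1) reads
$$x-u_i\in T\iff u_{i+1}-x\in T\qquad(x\in U). \tag{2}$$
Taking $x=u_i$ shows that $u_{i+1}-u_i\in T$ for every $i$.

*Case 1: $u_{i+1}-u_i\in I$ for every $i$.* By (b), equivalence (2) remains true with $I$ in place of $T$. So $U$ satisfies (1) as a subframework of $K(n,k)$, whose set of non-attacking differences is $I$. It also has an attack there, because $I\subseteq T$. By Proposition 5.1, $U=\mathbb Z_n$.

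*Case 2: some $u_{i+1}-u_i$ lies in $P$.* Renumber so that $u_1-u_0\in P$. We derive a contradiction in three steps.

*Step 1: the arguments that $u_0$ does not attack.* Let $x\in U$ with $u_0\not\to x$. By (2) and (b), one of $x-u_0$ and $u_1-x$ lies in $P$. Every $p\in P$ has $\|p\|\le\varepsilon$, so in both cases
$$\|x-u_1\|\le2\varepsilon. \tag{3}$$

*Step 2: the shape of $U$.* Let $x\in U$ be a one-way attacker of $u_1$. If $x-u_1\in P$, then $x-u_0\in I$ by (a). Then (2) gives $x\not\to u_1$, which is false. So $x=u_1+k$ by (c).

Let $C(m,S')$ be the roundabout given by the listing of $U$, and let $T'=\mathbb Z_m\setminus S'$. There are no self-attacks, so $0,1\in T'$. By Proposition 3.1(3) and the previous paragraph, exactly one $d\in T'$ has $d+1\notin T'$. So $T'$ is a cyclic interval.

Let $j\ge1$ be least with $j+1\notin T'$. Since $T'=1-T'$, we get $T'=\{1-j,\dots,j\}$ and $2j<m$. Thus $i\mapsto u_i$ is an isomorphism from $K(m,j)$.

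*Step 3: one turn around $U$.* Put $t=\lfloor m/j\rfloor\ge2$ and $v_i=u_{1+ij}$ for $0\le i\le t$. The indices of $v_0,\dots,v_{t-1}$ are pairwise at circular distance at least $j$ in $\mathbb Z_m$, so these arguments are pairwise in conflict. Hence they are pairwise at circular distance at least $k$ in $\mathbb Z_n$. This gives $tk\le n$, so $t\le4$.

Each $v_{i+1}$ is a one-way attacker of $v_i$. By (c), $v_{i+1}-v_i\in\{k\}\cup P$, and by Step 2, $v_1-v_0=k$. So $v_t-u_1$ is the sum of $sk$ and at most $4-s$ elements of $P$, for some $1\le s\le4$.

The index of $v_t$ is congruent to $1+tj-m\in\{2-j,\dots,1\}\subseteq T'$. So $u_0\not\to v_t$, and (3) yields
$$\|sk\|\le(6-s)\varepsilon .$$
But $n/5<k<n/4-2\varepsilon$, and therefore
$$\|k\|=k>8\varepsilon,\quad \|2k\|=\tfrac n2-2k>4\varepsilon,\quad \|3k\|=3k-\tfrac n2>4\varepsilon,\quad \|4k\|=n-4k>8\varepsilon .$$
Each value of $s$ gives a contradiction. $\square$

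**Theorem 5.3** *The number $\mu(n)$ of isomorphism classes of minimal unblockable frameworks with $n$ arguments satisfies*
$$2^{(1/40-o(1))n}\le\mu(n)\le2^{\lceil n/2\rceil}\qquad(n\to\infty).$$

*Proof.* The map $s\mapsto1-s$ has $\lceil n/2\rceil$ orbits on $\mathbb Z_n$, so Corollary 3.1 gives the upper bound.

For the lower bound, let $k$ be the least prime above $n/5$. By the prime number theorem, $k=n/5+o(n)$. For large $n$ we have $4<n/k<5$, so $\gcd(n,k)=1$. Take $\varepsilon=(n-4k-1)/8=n/40-o(n)$.

Let $W$ be the set of integers in $[n/2+1-\varepsilon,\;n/2+\varepsilon]$. It is disjoint from $I$ modulo $n$ and invariant under $p\mapsto n+1-p$, with at least $\varepsilon-1$ orbits. Every union of orbits can serve as $P$ in Theorem 5.2. This gives at least $2^{\varepsilon-1}$ different sets $S$.

It remains to show that these frameworks are pairwise non-isomorphic. In a minimal $C(n,S)$ with $n>1$, suppose that $x$ forces $x+b$. Then $b-S\subseteq S=1-S$, so $S$ is invariant under translation by $b-1$. If $b\ne1$, then $S$ is periodic modulo $d=\gcd(b-1,n)<n$, and $\{0,\dots,d-1\}$ induces the smaller roundabout $C(d,S\bmod d)$. So $x$ forces only $x+1$. An isomorphism between two of our frameworks preserves forcing. It is therefore a translation, and the two sets $S$ coincide. $\square$

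## 6. Discussion: comparison with admissibility and weak admissibility

We now consider the same question for Dung's semantics and for the semantics of Baumann, Brewka and Ulbricht.

**Definition 6.1** (from [8]). *The reduct $AF^E$ is the possibly empty restriction of $AF$ to $Ar\setminus(E\cup E^+)$. A set $E$ is weakly admissible if it is conflict-free and no attacker of $E$ belongs to a weakly admissible set of $AF^E$.*

Up to reversing arcs, the frameworks that are minimal without a stable extension are known as *critical kernel-imperfect* digraphs. The equivalence of the first two items below is due to Neumann-Lara [12].

**Proposition 6.1** *The following classes coincide:*

1. *the frameworks that are minimal without a stable extension;*
2. *the frameworks that are minimal without a non-empty admissible set;*
3. *the frameworks that are minimal without a non-empty weakly admissible set.*

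*Proof.* A stable extension is non-empty, admissible and weakly admissible.

Let $AF$ be in class 1, and let $E$ be non-empty and conflict-free. Since $E$ is not stable, $AF^E$ is a proper subframework, and it has a stable extension $X$. The set $E\cup X$ attacks every argument outside it, so it cannot be conflict-free. As $E$ does not attack $X$, some member of $X$ attacks $E$. Thus $E$ is neither admissible nor weakly admissible. All proper subframeworks have stable extensions, so $AF$ is in classes 2 and 3.

Conversely, a framework in class 2 or 3 has no stable extension, so it contains a member of class 1. By the previous paragraph and minimality, it equals that member. $\square$

So weak admissibility removes none of the minimal obstructions of Dung's semantics. The next theorem, together with Theorem 5.3, shows that undecidedness blocking removes almost all of them.

**Theorem 6.1** *The class of Proposition 6.1 has between $2^{n^2/16-O(n)}$ and $2^{n^2}$ isomorphism classes with $n$ arguments. At most $2^{\lceil n/2\rceil}$ of them are unblockable.*

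*Proof.* The upper bound counts all frameworks. An unblockable member of the class is minimal unblockable, since its proper subframeworks have stable extensions. So the last claim follows from Theorem 5.3.

For the lower bound, let $n\ge7$ and $r=\lfloor(n-1)/2\rfloor$. Let $M$ consist of the following pairs $\{x,y\}$ with $0\le x<y<n$:

* (i) all pairs with $r\le y-x\le n-r$;
* (ii) all pairs with $x\ge2$, $y-x>n-r$ and $y\equiv n-1 \pmod 2$;
* (iii) an arbitrary set of pairs with $x\ge2$, $y-x>n-r$ and $y\equiv n\pmod 2$.

No pair of $M$ is cyclically consecutive. Also, $M$ has no triangle $x<y<z$. Such a triangle would have $z-x\ge2r\ge n-2$, so $x\le1$. Then $\{x,z\}$ has type (i), which gives $3r\le n$, and this is false for $n\ge7$.

For each $\{x,y\}\in M$, one of $\{x+1,y\}$ and $\{x,y+1\}$, read modulo $n$, is in $M$. For type (i), this holds because the condition is invariant under rotation and $n-r>r$. For type (ii) take $\{x+1,y\}$, and for type (iii) take $\{x,y+1\}$.

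Define a framework on $\mathbb Z_n$ with one-way attacks $x+1\to x$, no attacks on the pairs of $M$, and mutual attacks on all other pairs of distinct arguments. Its non-empty conflict-free sets are the singletons and the pairs of $M$. Each of them has a member $x$ whose attacker $x+1$ it does not attack, so none is admissible. Every proper subframework has an argument $x$ with $x+1$ absent, and $\{x\}$ is admissible there. The framework is therefore in class 2.

There are $n^2/16-O(n)$ candidate pairs of type (iii). An isomorphism between two of these frameworks preserves the cycle of one-way attacks, so it is a rotation. Hence each isomorphism class occurs at most $n$ times. $\square$

**Example 6.1** For $n=8$ the construction gives the framework in which $x$ attacks $x-1$, $x-2$ and $x+2$. It has no non-empty admissible or weakly admissible set. No singleton defends any argument, so all eight singletons are weakly complete extensions.

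Table 1 summarizes the comparison.

| | Admissible | Weakly admissible | Weakly complete |
|---|---|---|---|
| Minimal obstructions | critical kernel-imperfect | critical kernel-imperfect | minimal roundabouts |
| Number with $n$ arguments | $2^{\Theta(n^2)}$ | $2^{\Theta(n^2)}$ | $2^{\Theta(n)}$ |
| Existence of a non-empty set | NP-complete [5] | PSPACE-complete [13] | L-complete |

*Table 1: Obstructions to accepting an argument.*

## 7. Related Works

The semantics, the propagation algorithm and the polynomial bound for credulous acceptance are due to Dondio and Longo [3]. Dvořák, Rienstra, van der Torre and Woltran [14] compare undecidedness blocking with weak admissibility in terms of principles and complexity. Andrews, San Mauro and Spoerl [15] show that closing a weakly admissible set under defence yields a weakly complete extension. We are not aware of an earlier structural description of unblockable frameworks, or of a logarithmic-space test for them.

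The closest question is Blümel's [4], who asks for a characterization of the frameworks with no non-empty admissible set. Theorem 3.1 answers the counterpart of that question in which admissibility is dropped and reinstatement is kept. Theorem 6.1 shows that the minimal cases of the original question cannot be described with $O(n)$ bits each, as roundabouts can.

In graph theory, stable extensions correspond to kernels and admissible sets to semikernels. Richardson's theorem [16] implies that an unblockable framework has an odd cycle, not necessarily induced. Corollary 3.1 replaces this necessary condition with an exact condition on induced subframeworks. The use of one-way attacks to prove minimality comes from Duchet [10] and from Galeana-Sánchez and Neumann-Lara [6]. The latter authors also developed general constructions of critical kernel-imperfect digraphs [6, 17], and the construction in Theorem 6.1 is in that tradition.

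Several individual roundabouts are familiar. Odd cycles, the directed antiholes $K(n,1)$ and the circulant on seven vertices with steps 1 and 2 are known critical kernel-imperfect digraphs; see [7] for classifications within special classes. The underlying graphs of the frameworks $K(n,k)$ are the circular cliques of colouring theory. We claim no novelty for these examples. Our contribution is that the symmetry $S=1-S$ is *necessary* for a minimal obstruction, together with the classification and counting results that follow. Hardness results for detecting induced cycles in digraphs, in the spirit of Proposition 4.1, appear in [18].

## 8. Conclusions and Future Works

We have characterized the finite frameworks in which undecidedness cannot be blocked anywhere. In such a framework every argument leads, through a chain of single-argument defences, into a roundabout. This gives a logarithmic-space test, explicit lists of minimal obstructions in the planar and two-attacker cases, and the growth rate $2^{\Theta(n)}$ of the full list.

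Three questions remain open. The first is the constant in the exponent of Theorem 5.3, which we have only placed between $1/40$ and $1/2$. The second is whether every framework containing no roundabout is a subframework of a minimal one. The third is what replaces Theorem 3.1 for infinite frameworks, where a chain of forced arguments need not close into a cycle.
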